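# Markov Forecasting Beyond the Observed Window: Minimax Rates from Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the future of a Markov chain can be learned from short trajectories. We observe $n$ independent trajectories of $T$ transitions in $[0,1]^d$, started from a known law. The transition density is bounded below, $\alpha$-Hölder in the current state and $\beta$-Hölder in the next state. At every horizon beyond $T$, including the stationary limit, the minimax rate for a forecast expectation is $n^{-\rho}$ up to logarithmic factors, where
$$\rho=\min\Big\{\frac12,\ \frac{2(\alpha+\beta)+(T-1)\max(\alpha,\beta)}{d+2(\alpha+\beta)}\Big\}.$$
Each additional transition therefore raises the exponent by a fixed amount until the parametric rate is reached, however rough the kernel is. The upper bound has no logarithmic factor and comes from a polynomial-time combination of direct and iterated forecasts. The lower bound uses a multiscale prior whose contributions cancel along trajectories. We also obtain rates for forecast distributions and multi-step transition densities, and treat an unknown initial law.

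## 1 Introduction

Data on slow processes often consist of many short records. A cohort is followed for a few visits, an online experiment runs for a few weeks, or a molecule is simulated in brief bursts. The quantity of interest usually lies outside this window. The Markov property identifies it, because records can be joined where one ends and another begins. In a continuous state space, however, records never meet exactly, and joining them has a statistical cost.

Multi-step forecasts are traditionally either *iterated*, by composing a fitted one-step model, or *direct*, by fitting the required lag (Marcellino et al., 2006; Chen et al., 2004). Nonparametric estimation of the one-step transition density is well understood (Lacour, 2007; Sart, 2014; Löffler and Picard, 2021). Its rate deteriorates with the dimension. The direct method estimates an expectation at the parametric rate, but is unavailable beyond the observed window.

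Long-run quantities are also central to policy evaluation (Wen et al., 2020; Kallus and Uehara, 2022; Tran et al., 2024). Doubly robust estimators attain the parametric rate when a product of two nuisance errors is $o(n^{-1/2})$. At the classical Hölder rates, this requires $\alpha\beta>d^2/4$. The closest sharp results are those of Robins et al. (2008, 2009, 2017), which extend the theory of quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). For bilinear functionals they give the exponent $2(\alpha+\beta)/(d+2\alpha+2\beta)$ and the parametric threshold $\alpha+\beta=d/2$. This corresponds to forecasting two steps ahead from single transitions. To our knowledge, neither the minimax rate nor the parametric threshold was known for longer records.

In molecular dynamics, discretization error has been analyzed through projections (Sarich et al., 2010). It is reduced in practice by the memory terms of Zwanzig (1961) and Mori (1965); see Cerrillo and Cao (2014), Cao et al. (2020) and Lorpaiboon et al. (2024). Our estimator uses their expansion. Those works do not give a minimax analysis.

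We consider the estimation of
$$\psi_s=\mathbb E[g(X_s)],\qquad X_0\sim f,\qquad s\in\{T+1,T+2,\dots,\infty\},$$
from $n$ trajectories $(X_0,\dots,X_T)$. Put
$$\theta=\alpha+\beta+(T-1)\max(\alpha,\beta),\qquad \rho=\min\Big\{\frac12,\frac{\theta+\alpha+\beta}{d+2\alpha+2\beta}\Big\}.\tag{1}$$
We prove that the minimax exponent is $\rho$ at all these horizons. In particular, the parametric rate is attainable if and only if $\theta\ge d/2$. The condition $\alpha+\beta\ge d/2$ is thus a feature of independent transitions, and trajectories of a fixed, sufficient length remove it.

Section 2 constructs the estimator. Section 3 gives the upper and lower bounds. Section 4 treats distributions and transition densities, and Section 5 treats an unknown initial law. All proofs are in the appendix.

## 2 Decomposition and estimation

Let $C^\alpha$ be the Hölder space on $[0,1]^d$ with $\lceil\alpha\rceil-1$ bounded derivatives, the highest being Hölder of order $\alpha-\lceil\alpha\rceil+1$. Its norm dominates the supremum norm. Fix $\alpha,\beta>0$, $M\ge2$ and $T\ge1$. The $n$ observed trajectories are independent, with initial density $\nu$ and transition density $p$.

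**Assumption 1.**

(i) Smoothness: $\sup_y\|p(\cdot,y)\|_{C^\alpha}\le M$ and $\sup_x\|p(x,\cdot)\|_{C^\beta}\le M$.

(ii) Minorization: $p\ge1/M$.

(iii) Design: $\nu$ is known and $1/M\le\nu\le M$.

Write $\mathcal P$ for the class of kernels satisfying (i) and (ii). Fix a bounded density $f$ and a bounded function $g$ that is not almost everywhere constant. The target $\psi_\infty$ is the stationary mean of $g$. Define
$$\mathcal R_n(s)=\inf_{\hat\psi}\sup_{p\in\mathcal P}\big(\mathbb E(\hat\psi-\psi_s)^2\big)^{1/2}.$$
Constants may depend on $d,\alpha,\beta,T,M,f,g$. They do not depend on $n$, or on $s$ unless stated.

We work in $L^2([0,1]^d)$, with operator norm $\|\cdot\|$ and Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. Let
$$P\phi(x)=\int p(x,y)\phi(y)\,dy,\qquad E\phi=\int\phi,\qquad N=P-E.$$
Then $\psi_s=\langle f,P^sg\rangle$. Since $PE=E^2=E$,
$$N^r=P^r-EP^{r-1},\qquad P^s=N^s+E+\sum_{r=1}^{s-1}EN^r.\tag{2}$$
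For $s=\infty$ the term $N^s$ is omitted.

For $k\ge1$, take the finest uniform dyadic partition with at most $k$ cubes. Let $\Pi_k$ be the orthogonal projection onto piecewise polynomials on it, of a fixed degree at least $\max(\alpha,\beta)$. These projections are nested and have rank at most $Ck$. With $a=\alpha/d$ and $b=\beta/d$, Taylor approximation in each argument of $p$ gives
$$\|(I-\Pi_k)N\|_{\rm HS}\le Ck^{-a},\qquad \|N(I-\Pi_k)\|_{\rm HS}\le Ck^{-b}.\tag{3}$$

Fix $k$ and write $\Pi=\Pi_k$, $Q=I-\Pi$ and $A\circ B=A\Pi B$. Define the *memory blocks* $B_i=N(QN)^{i-1}$. Inserting $\Pi+Q$ between consecutive factors gives the Mori–Zwanzig expansion
$$N^r=\sum_{t\ge1}\ \sum_{i_1+\dots+i_t=r}B_{i_1}\circ\dots\circ B_{i_t},$$
where all $i_j\ge1$. Let $S_r$ be the part of this sum in which all $i_j\le T$. In $\circ$-products, $S_0$ and $N^0$ denote a formal unit of norm one. Splitting at the first block, or at the first block longer than $T$, yields
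$$S_r=\sum_{i=1}^{\min(T,r)}B_i\circ S_{r-i},\qquad N^r=S_r+\sum_{\substack{j+i+l=r\\ i>T,\ j,l\ge0}}S_j\circ B_i\circ N^l.\tag{4}$$

We approximate the next two blocks using finer projections. Let $1\le U\le k$ and
$$D_0=\Pi_{kU}-\Pi,\qquad D_1=\Pi_{kU^{b/(a+b)}}-\Pi,\qquad D_2=\Pi_{kU^{a/(a+b)}}-\Pi.$$
If $\alpha\ge\beta$, set
$$B'_{T+1}=ND_0B_T,\qquad B'_{T+2}=ND_1ND_2B_T.\tag{5}$$
If $\alpha<\beta$, set $B'_{T+1}=B_TD_0N$ and $B'_{T+2}=B_TD_1ND_2N$. Put $B'_i=0$ for $i>T+2$, and
$$A_r=S_r+\sum_{j+i+l=r,\ i>T}S_j\circ B'_i\circ S_l.\tag{6}$$

**Proposition 1.** There are constants $\lambda\in(0,1)$ and $k_*$ such that, for $k\ge k_*$ and $1\le U\le k$,
$$\sum_{r\ge0}\lambda^{-r}\big(\|N^r\|+\|S_r\|\big)\le C,\qquad \|N^r-A_r\|_{\rm HS}\le C\lambda^rk^{-\theta/d}U^{-(a+b)}.$$

We now estimate $A_r$. Identify an operator $A$ with the bilinear form $\langle\phi,A\phi'\rangle$. For a random bilinear form, define
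$$\operatorname{sd}(\hat A)=\sup_{\|\phi\|,\|\phi'\|\le1}\big(\operatorname{Var}\hat A(\phi,\phi')\big)^{1/2}.$$
If $D$ is a finite-rank orthogonal projection with orthonormal basis $(e_t)$, write
$$(\hat AD\hat B)(\phi,\phi')=\sum_t\hat A(\phi,e_t)\hat B(e_t,\phi').$$
Split the trajectories into $5Tr$ disjoint batches of size $m$, and proceed as follows.

1. For $j\le T$, estimate $N^j$ directly, by a batch average of
$$\frac{\phi(X_0)\phi'(X_j)-\langle\phi,1\rangle\phi'(X_{j-1})}{\nu(X_0)}.\tag{7}$$
2. For $i\le T$, expand $B_i=\sum_t(-1)^{t-1}\sum_{j_1+\dots+j_t=i}N^{j_1}\circ\dots\circ N^{j_t}$. Estimate the factors of each product from different batches. One group of $T$ batches gives $\hat B_1,\dots,\hat B_T$.
3. Iterate $\hat S_j=\sum_{i\le\min(T,j)}\hat B_i^{(j)}\circ\hat S_{j-i}$ for $j\le r$, with a fresh group at each step.
4. Form $\hat A_r$ from (6). Use an independent copy of the sequence $\hat S$ for the right factors, and $T+2$ further batches for the factors of $B'_{T+1}$ and $B'_{T+2}$.

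**Proposition 2.** There is $c_0\in(0,1]$ such that, if $k_*\le k\le c_0m$ and $1\le U\le k$, then
$$\mathbb E\hat A_r=A_r,\qquad \operatorname{sd}(\hat A_r)\le Cr\lambda^r\sqrt{U/m}.$$

Given $U\in[1,n]$, apply this construction for each $r$ with $m=\lfloor n/(5Tr)\rfloor$, $k=c_0m$ and parameter $\min(U,k)$. Set $\hat A_r=0$ if $k<k_*$. The data may be reused for different $r$. Let $\hat F_s$ be the form obtained by substituting $\hat A_r$ for $N^r$ in the second identity of (2). All matrices involved have dimension $O(n^2)$, and only $O(n)$ values of $r$ are used.

## 3 Convergence analysis for multi-step forecasts

### 3.1 Upper bounds at every horizon

**Theorem 1.** Under Assumption 1, for every $s\in\mathbb N\cup\{\infty\}$ and $U\in[1,n]$,
$$\|\mathbb E\hat F_s-P^s\|_{\rm HS}\le Cn^{-\theta/d}U^{-(a+b)},\qquad \operatorname{sd}(\hat F_s)\le C\sqrt{U/n}.$$
Consequently,
$$\big(\mathbb E(\hat F_s(f,g)-\psi_s)^2\big)^{1/2}\le \underbrace{C\sqrt{U/n}}_{\text{statistical error}}+\underbrace{Cn^{-\theta/d}U^{-(a+b)}}_{\text{approximation error}}.$$
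The choice $U=\max\{1,n^{(d-2\theta)/(d+2\alpha+2\beta)}\}$ gives $\mathcal R_n(s)\le Cn^{-\rho}$.

**Remark 1.** If $\theta\ge d/2$, then $U=1$ and the corrections (5) vanish. Otherwise they use more basis functions than observations. They are truncated higher-order terms of the kind used by Kerkyacharian and Picard (1996) and Robins et al. (2008). Estimating different factors from different batches follows Newey and Robins (2018).

### 3.2 Matching lower bounds

**Theorem 2.** Under Assumption 1, there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every $s\in\{T+1,\dots,\infty\}$,
$$\mathcal R_n(s)\ge\begin{cases}c\,n^{-1/2},&\theta\ge d/2,\\ c\,n^{-\rho}(\log n)^{-3T-4},&\theta<d/2.\end{cases}$$

**Remark 2.** The proof hides a sign at the end of a sequence of $T+1$ weak dependencies, which no single trajectory can traverse. Nearby states on different trajectories can still reveal the sign. We spread the dependencies over many spatial scales so that their contributions cancel unless these encounters are unusually close. The comparison of two mixtures follows Birgé and Massart (1995) and Robins et al. (2009). The cancellation is related to the combination formula of Smolyak (1963).

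**Remark 3.** Both rate bounds also hold for the discounted value $(1-\delta)\sum_{s\ge0}\delta^s\psi_s$ with fixed $\delta\in(0,1)$. The upper bound follows by linearity. The lower bound is covered at the end of Appendix A.4.

### 3.3 Analysis of the trajectory length

**Corollary 1.** For any $s>T$, we have $\mathcal R_n(s)=O(n^{-1/2})$ if and only if
$$T\max(\alpha,\beta)+\min(\alpha,\beta)\ge d/2.$$
If $\alpha=\beta$, the minimax exponent is $\min\{1/2,\ (T+3)\beta/(d+4\beta)\}$.

For example, take Lipschitz kernels in dimension $20$. The exponents for $T=1,5,9$ are $1/6$, $1/3$ and $1/2$. In contrast, $9n$ independent single transitions still give the exponent $1/6$. The improvement comes from observing the transitions consecutively.

## 4 Generalizations to distributions and transition densities

Theorem 1 controls the whole operator $P^s$, so it also applies to stronger losses. Let $\mu_s$ be the density of $X_s$ when $X_0\sim f$, and let $p_s$ be the kernel of $P^s$. For $\gamma>0$, define
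$$d_\gamma(\mu,\mu')=\sup_{\|\phi\|_{C^\gamma}\le1}|\langle\phi,\mu-\mu'\rangle|.$$
On probability densities, $d_1$ is equivalent to the Wasserstein-1 distance.

**Theorem 3.** Under Assumption 1, the following minimax rates hold up to logarithmic factors.

(i) For $s\in\{T+1,\dots,\infty\}$, the rate for $\mu_s$ in expected $d_\gamma$ distance is
$$n^{-\rho}+n^{-(\beta+\gamma)/(2\beta+d)}.$$

(ii) For fixed finite $s\ge2$, the rate for $p_s$ in expected $L^2$ distance is $n^{-\sigma/(2\sigma+d)}$, where $\sigma=\min(\alpha,\beta)$.

**Remark 4.** When $\alpha=\beta$, the classical one-step rate is $n^{-\beta/(2\beta+2d)}$. Part (ii) halves the effective dimension from the second step on, even when $T=1$.

## 5 Further generalizations to an unknown initial law

Knowledge of $\nu$ is natural when starting states are randomized by design. For kernels of at most Lipschitz smoothness, the parametric threshold does not rely on it.

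**Theorem 4.** Let $\alpha,\beta\le1$ and $p\in\mathcal P$. Suppose that $\nu$ is unknown, with $\nu\ge1/M$ and $\|\nu\|_{C^\beta}\le M$, and take $f=\nu$. For every $s\in\mathbb N\cup\{\infty\}$ there is an estimator satisfying, uniformly over $(p,\nu)$,
$$\big(\mathbb E(\hat\psi-\psi_s)^2\big)^{1/2}\le Cn^{-1/2}+C\Big(\frac{\log n}{n}\Big)^{\theta/d}.$$

Thus the parametric rate is attainable for $\theta>d/2$. By Theorem 2, it is unattainable beyond the window for $\theta<d/2$. We do not determine the exact rate for unknown $\nu$ when $\theta\le d/2$, or the optimal logarithmic factor in Theorem 2.

## Appendix A: Proofs

We prove Propositions 1 and 2 and then Theorems 1–4. Three lemmas used along the way appear in A.7.

### A.1 Proof of Proposition 1

We have $\|P\phi\|_\infty\le M\|\phi\|$, and $P$ contracts oscillations by the factor $1-1/M$. Since $N^r=(P-E)P^{r-1}$, it follows that $\|N^r\|\le2M(1-1/M)^{r-2}$ for $r\ge2$. Fix $\lambda\in(1-1/M,1)$. Then $C_N=\sum_{r\ge0}\lambda^{-r}\|N^r\|$ is bounded by a constant.

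Suppose that $\alpha\ge\beta$, so $\theta/d=Ta+b$. In the other case, the bounds on the blocks follow by taking adjoints and exchanging $a$ and $b$. As $Q^2=Q$, (3) gives
$$\|B_i\|_{\rm HS}\le C^ik^{-b-(i-1)a},\qquad i\ge2.$$
For $k_*$ large, therefore,
$$\sum_{i>T}\lambda^{-i}\|B_i\|_{\rm HS}\le Ck^{-\theta/d},\qquad \sum_{i>T+2}\lambda^{-i}\|B_i\|_{\rm HS}\le Ck^{-\theta/d-2a}.\tag{8}$$
By (4), each partial sum $x$ of $\sum_r\lambda^{-r}\|S_r\|$ satisfies $x\le C_N+CC_Nk^{-\theta/d}x$. Increasing $k_*$ gives $x\le2C_N$, which proves the first assertion. A second use of (4) gives
$$\sum_r\lambda^{-r}\|N^r-S_r\|\le Ck^{-\theta/d}.\tag{9}$$

Put $\Delta=k^{-\theta/d}U^{-(a+b)}$. Each $Q-D_i$ is the complement of one of the projections $\Pi_{k'}$, so (3) applies on both sides of it. Thus
$$\|B_{T+1}-B'_{T+1}\|_{\rm HS}=\|N(Q-D_0)N(QN)^{T-1}\|_{\rm HS}\le C(kU)^{-(a+b)}k^{-(T-1)a}=C\Delta.$$
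Next,
$$B_{T+2}-B'_{T+2}=N(Q-D_1)NQB_T+ND_1N(Q-D_2)B_T.$$
The first term has Hilbert–Schmidt norm at most $Ck^{-\theta/d}k^{-a}U^{-b}$. Since $\|ND_1\|\le\|NQ\|$, the second has norm at most $Ck^{-\theta/d}k^{-b}U^{-a}$. Both are at most $C\Delta$ because $U\le k$.

Together with (8) and $2a\ge a+b$, these bounds give
$$\sum_{i>T}\lambda^{-i}\|B_i-B'_i\|_{\rm HS}\le C\Delta,\qquad \sum_{i>T}\lambda^{-i}\|B'_i\|_{\rm HS}\le Ck^{-\theta/d}.$$
Finally,
$$N^r-A_r=\sum_{j+i+l=r,\ i>T}\Big[S_j\circ(B_i-B'_i)\circ N^l+S_j\circ B'_i\circ(N^l-S_l)\Big].$$
By (9), its Hilbert–Schmidt norm is at most $C\lambda^r(\Delta+k^{-2\theta/d})$. Since $\theta\ge\alpha+\beta$ and $U\le k$, we have $k^{-2\theta/d}\le\Delta$. ∎

### A.2 Proof of Proposition 2

By (2), the statistic (7) has mean $\langle\phi,N^j\phi'\rangle$. Its second moment is at most $C\|\phi\|^2\|\phi'\|^2$, since $\nu\ge1/M$ and every multi-step transition density is at most $M$. Lemma 1 shows that all the estimators in the construction are unbiased. As $k\le m$, it also gives
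$$\operatorname{sd}(\hat B_i)\le Cm^{-1/2}\quad(i\le T),\qquad \operatorname{sd}(\hat B'_i)\le C\sqrt{U/m}.$$
For $i=T+2$, the last bound uses $\operatorname{rank}(D_1)\operatorname{rank}(D_2)\le Ck^2U$. None of these constants depends on $c_0\le1$.

Let $Z_j=\hat S_j-S_j$ and $\sigma_j=\operatorname{sd}(Z_j)$, with $Z_0=0$. Then
$$Z_j=\sum_{i\le\min(T,j)}B_i\circ Z_{j-i}+W_j,\qquad W_j=\sum_{i\le\min(T,j)}(\hat B^{(j)}_i-B_i)\circ\hat S_{j-i}.$$
Induction gives $Z_j=\sum_{l=1}^jS_{j-l}\circ W_l$. The $j$th group is independent of the earlier ones, so Lemma 1 yields
$$\operatorname{sd}(W_j)\le\frac C{\sqrt m}\sum_{i\le\min(T,j)}\big(\|S_{j-i}\|+\sqrt k\,\sigma_{j-i}\big),\qquad \sigma_j\le\sum_{l=1}^j\|S_{j-l}\|\operatorname{sd}(W_l).$$
By Proposition 1, the finite sum $x=\sum_{j\le r}\lambda^{-j}\sigma_j$ satisfies $x\le Cm^{-1/2}(1+\sqrt k\,x)$. For $c_0$ small, this implies $\sigma_j\le C\lambda^jm^{-1/2}$.

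In particular, $\|S_j\|+\sqrt k\,\sigma_j\le C\lambda^j$. Two more applications of Lemma 1 bound the sd of each estimated triple product in (6) by $C\lambda^{j+l}\sqrt{U/m}$. There are at most $2r$ nonzero triples, and each has $j+l\ge r-T-2$. The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 1

If $k\ge k_*$, then $m\ge n/(10Tr)$ and $\min(U,k)\ge Uk/n\ge cU/r$. Propositions 1 and 2 give
$$\|\mathbb E\hat A_r-N^r\|_{\rm HS}\le Cr^{\theta/d+a+b}\lambda^rn^{-\theta/d}U^{-(a+b)},\qquad \operatorname{sd}(\hat A_r)\le Cr^{3/2}\lambda^r\sqrt{U/n}.$$
If $k<k_*$, then $r\ge cn$. The same bounds hold for $\hat A_r=0$, because $\|N^r\|_{\rm HS}\le C\lambda^r$ and $U\le n$.

Both bounds are summable in $r$. Identity (2) and the triangle inequality prove the first two assertions. Substituting the stated $U$ gives the exponent (1). ∎

### A.4 Proof of Theorem 2

Choose two interior Lebesgue points of $g$ with different values, and small disjoint cubes of equal size centered at them. Let $\zeta$ be a smooth nonnegative bump on the first cube minus its translate on the second. If the cubes are small enough, then $\langle\zeta,g\rangle\ne0$. We may take $|\zeta|\le1$.

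The kernels $1\pm cn^{-1/2}\zeta(y)$ give laws of the data with Kullback–Leibler divergence $O(c^2)$. Their targets differ by a multiple of $n^{-1/2}$, so the two-point method proves the first case.

From now on let $\theta<d/2$. Put
$$L=\Big\lceil\frac{(1-2\theta/d)\log_2n}{d+2\alpha+2\beta}\Big\rceil,\qquad h^d=\frac{\eta}{nL},\qquad q=2^{-(\alpha+\beta)},$$
where $\eta>0$ is a small constant. Constants written $C$ in this proof do not depend on $\eta$.

**Step 1: the priors.** A *cell* is a pair of cubes of side $h$. Choose $T$ *layers*, each consisting of $J\asymp h^{-d}$ cells. All their cubes are disjoint from each other and from the two cubes carrying $\zeta$. Those two cubes form layer $T+1$, which is not counted as a cell.

A point of a cell has coordinates $(c,z,\omega)$. Here $c$ is the cell, $z\in[0,1]^d$ is the rescaled position in its cube, and the *orientation* $\omega\in\{\pm1\}$ specifies the cube. Points of layer $T+1$ likewise have a position and an orientation.

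Fix a nonzero smooth function $0\le\chi\le1$ with compact support in $(0,1)^d$. Fix a smooth $\varphi$ supported in $(-1,1)^d$ such that $\sum_{\kappa\in\mathbb Z^d}\varphi(\cdot-\kappa)^2=1$. For $0\le i\le i'\le L$, define on layer $j\le T$
$$\xi_j^{i,i'}(c,z,\omega)=\omega\,\chi(z)\sum_\kappa\varepsilon^{i,i'}_{c,\kappa}\,\varphi(2^{i'-i}z-\kappa),$$
and extend it by zero. The $\varepsilon$'s are independent Rademacher *signs*, and $i'-i$ is the *level* of a sign. Define vector-valued functions $u_j,v_j$, with entries indexed by $0,\dots,L$, by
$$u_{j,i}=\sum_{i'\ge i}2^{-\beta(i'-i)}\xi_j^{i,i'},\qquad v_{j,i'}=\sum_{i\le i'}2^{-\alpha(i'-i)}\xi_j^{i,i'}.$$
Since $\varepsilon^2=1$, on layer $j$ we have
$$u_j(x)v_j(x)^\top=\chi(z)^2R+Y(x),\qquad R_{ii'}=q^{i'-i}\mathbf 1\{i\le i'\},\tag{10}$$
where $Y(x)$ collects the terms containing two distinct signs. The inverse $R^{-1}$ has $1$ on the diagonal, $-q$ on the superdiagonal and zeros elsewhere.

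Let $\theta_0=\beta$, $\theta_T=\alpha$ and $\theta_j=\max(\alpha,\beta)$ for $0<j<T$. These sum to $\theta$. Put $\delta_j=\eta L^{-3}h^{\theta_j}$. For $\tau\in\{\pm1\}$, define
$$p(x,y)=1+\delta_0u_{1,0}(y)+K(x,y),$$
$$K(x,y)=\sum_{j=1}^{T-1}\delta_j\,v_j(x)^\top R^{-1}u_{j+1}(y)+\tau\delta_T\,v_{T,L}(x)\zeta(y).$$
The entries of $u_j$ and $v_j$ are bounded by $C$, and
$$\|u_{j,i}\|_{C^\beta}\le CLh^{-\beta},\qquad \|v_{j,i}\|_{C^\alpha}\le CLh^{-\alpha}.$$
Both Hölder norms of $p-1$ are therefore at most $C\eta\le1/2$. Also, $p-1$ is odd in the orientation of $y$, so it integrates to zero in $y$. Hence $p\in\mathcal P$ for every choice of signs. Each value of $\tau$ defines a prior on $\mathcal P$.

**Step 2: separation of the targets.** The kernel $K$ integrates to zero in each argument. It links only layer $j$ to layer $j+1$, so $K^{T+1}=0$. Letting kernels act on densities from the right, induction gives
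$$fP^s=\sum_{t=0}^{s-1}(1+\delta_0u_{1,0})K^t+fK^s.\tag{11}$$
For every $s\ge T+1$, it follows that
$$\psi_s=\int g+\delta_0\sum_{t=0}^T\langle u_{1,0},K^tg\rangle.$$
Only the term $t=T$ depends on $\tau$. With $G_j=\int u_jv_j^\top$, it equals
$$\tau\,\delta_0\cdots\delta_T\,\langle\zeta,g\rangle\,(G_1R^{-1}G_2\cdots R^{-1}G_T)_{0,L}.$$
The $G_j$ are independent, and (10) gives $\mathbb EG_j=2Jh^d\|\chi\|^2R$. Since $R_{0,L}=q^L$, the prior means of $\psi_s$ are $\bar\psi+\tau A$, where $\bar\psi$ does not depend on $\tau$ and
$$|A|\asymp L^{-3(T+1)}h^\theta q^L\ge c\,n^{-\rho}(\log n)^{-3T-4}.\tag{12}$$

Each term of $\psi_s$ is an integral of a bounded function of at most $T+1$ points. Resampling the signs of one cell changes it by at most $Ch^d$. By the Efron–Stein inequality, the prior variance of $\psi_s$ is at most $Ch^d\le C/n$. This is $o(A^2)$ because $\rho<1/2$.

**Step 3: conditioning.** Condition on all initial states, and on all later states except for their orientations. Because $p-1$ is odd in the orientation of $y$, the conditioning variables are independent of each other. Their law does not depend on the signs or on $\tau$.

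A transition has *type* $0$ if it ends in layer 1. It has type $j\in\{1,\dots,T\}$ if it goes from layer $j$ to layer $j+1$. Call these transitions *active*. All other transitions have $p=1$.

For an active transition $e$, let $w_e$ be the value of $p-1$ with the orientations set to $+1$. Let $o_e$ be its final orientation if its type is $0$, and the product of its two orientations otherwise. This is a triangular change of variables. The conditional likelihood is $\prod_e(1+w_eo_e)$ relative to independent uniform $o_e\in\{\pm1\}$.

Form a bipartite multigraph on trajectories and visited cells, with one edge for each observed state lying in a cell. Call its components *clusters*. The *size* of a cluster is its number of trajectories. Different clusters involve disjoint sets of signs, so they are conditionally independent under either mixture.

On a cluster of size $r$, the mixture likelihood is
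$$\Lambda_\tau=\sum_F\mathcal M_\tau(F)\prod_{e\in F}o_e,\qquad \mathcal M_\tau(F)=\mathbb E_\varepsilon\prod_{e\in F}w_e,$$
where $F$ ranges over subsets of its active transitions. There are at most $2^{Tr}$ such subsets, and $\Lambda_\tau\ge2^{-Tr}$. By Parseval's identity, the squared Hellinger distance on this cluster is at most
$$4^{Tr}\max_F|\mathcal M_+(F)-\mathcal M_-(F)|^2.\tag{13}$$

**Step 4: the information bound.** Suppose that a cell $c$ contains $n_c\ge2$ observed states. Let $\ell_c$ be the largest integer $\ell\le L$ for which two of them have $\|z-z'\|_\infty\le2^{1-\ell}$. Call a cluster *exceptional* if it is not a tree, or if
$$\sum_{c:\,n_c\ge2}(\ell_c+1)>L,$$
where the sum is over its cells. By Lemma 2, (13) vanishes unless the cluster is exceptional, and is always at most $4^{Tr+1}h^{2\theta}q^{2L}$.

Given the multigraph, the positions $z$ are independent with densities at most $M^2$. Hence
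$$\mathbb P(\ell_c\ge\ell)\le Cn_c^22^{-d\ell},\qquad \mathbb E\,2^{d(\ell_c+1)}\le CLn_c^2.$$
In a tree of size $r$ we have $\sum_c(n_c-1)=r-1$. Using $n_c^2\le4^{n_c-1}$ and Markov's inequality, such a tree is exceptional with probability at most $2^{-dL}(CL)^{r-1}$.

Squared Hellinger distance is subadditive over independent factors. By Lemma 3 and $nh^d=\eta/L$, the distance between the two mixtures therefore satisfies
$$H^2\le Ch^{2\theta}q^{2L}\sum_{r\ge1}4^{Tr}\Big[n2^{-dL}(C\eta)^{r-1}+(C\eta)^r\Big]\le Ch^{2\theta}q^{2L}\big(n2^{-dL}+1\big)$$
for small $\eta$. By the choice of $L$ and $h$, this is $O(L^{-2\theta/d})=o(1)$.

Every test of $\tau$ thus has error probabilities summing to at least $1-o(1)$. An estimator with maximal root mean squared error $\mathcal R$ gives the test $\operatorname{sign}((\hat\psi-\bar\psi)/A)$. By Step 2 and Chebyshev's inequality, each of its error probabilities is at most $4\mathcal R^2/A^2+o(1)$. Hence $\mathcal R\ge|A|/3$ for large $n$, and (12) proves the theorem.

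For Remark 3, consider $1\le s\le T$ in (11). The sum does not involve $\tau$. Each summand of $\langle f,K^sg\rangle$ is odd in the signs of its first layer, so it has prior mean zero. The prior means of the discounted value therefore differ by $2\delta^{T+1}A$. The variance and information bounds are unchanged. ∎

### A.5 Proof of Theorem 3

Take the polynomial degree to be at least $\gamma$ as well. Let $\Delta_1=\Pi_1$ and $\Delta_J=\Pi_J-\Pi_{J/2^d}$ for $J=2^d,2^{2d},\dots$.

**(i)** Put $J_*=n^{1/(1+2b)}$. For $J\le J_*$, estimate $\Delta_J\mu_s$ by $\sum_t\hat F_s(f,e_t)e_t$, where $(e_t)$ is an orthonormal basis of the range of $\Delta_J$. Use the parameter
$$U_J=\max\big\{1,(n^{1-2\theta/d}/J)^{1/(1+2a+2b)}\big\}.$$
By Theorem 1, the expected $L^2$ error is at most $C\sqrt{JU_J/n}$. Its contribution to $d_\gamma$ is at most $CJ^{-\gamma/d}\sqrt{JU_J/n}$.

This last expression is a maximum of two powers of $J$, so on $[1,J_*]$ it is largest at an endpoint. At $J=1$ it is $Cn^{-\rho}$. Since $J_*\ge n^{1-2b}\ge n^{1-2\theta/d}$, we have $U_{J_*}=1$, and the other endpoint gives $Cn^{-(\beta+\gamma)/(2\beta+d)}$.

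There are $O(\log n)$ levels. The omitted levels contribute at most $CJ_*^{-(\beta+\gamma)/d}$, because $\|\mu_s\|_{C^\beta}\le M$. This proves the upper bound.

The lower bound with exponent $\rho$ is Theorem 2 for a smooth $g$. For the other term, take $p(x,y)=\mu(y)$, which gives $nT$ independent samples from $\mu=\mu_s$. We use the standard construction (see Uppal et al., 2019). Perturb the uniform density by order $h^{-d}$ disjoint signed, mean-zero bumps of width $h\asymp n^{-1/(2\beta+d)}$ and height $ch^\beta$. Neighboring sign vectors have divergence $O(c^2)$. Test functions made of the same bumps at height $ch^\gamma$ show that $d_\gamma$ is at least $c'h^{\beta+\gamma+d}$ times the Hamming distance. Assouad's lemma gives the lower bound $c''h^{\beta+\gamma}$.

**(ii)** Let $\epsilon=n^{-\sigma/(2\sigma+d)}$. Since $\|P^j\|\le M$ for all $j\ge0$, (3) gives, for $s\ge2$,
$$\|\Delta_JP^s\Delta_{J'}\|_{\rm HS}\le\|\Delta_JP\|_{\rm HS}\|P^{s-2}\|\|P\Delta_{J'}\|\le CJ^{-a}J'^{-b}.$$
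Estimate the blocks with $J^aJ'^b\le1/\epsilon$ by $\hat F_s$ with $U=1$, and set the others to zero.

Each of the $O(\log^2n)$ retained blocks has at most $C\epsilon^{-d/\sigma}=Cn\epsilon^2$ coefficients, each of variance at most $C/n$. Their total bias is at most $Cn^{-\theta/d}\le C\epsilon$. The omitted blocks have total squared norm $O(\epsilon^2\log n)$. The risk is therefore $O(\epsilon\log n)$.

If $\beta\le\alpha$, the lower bound is the classical one for the submodel $p(x,y)=\mu(y)$. Otherwise take
$$p(x,y)=1+(\zeta(x)+u(x))\zeta(y).$$
Here $\zeta\neq0$ is fixed, small and smooth, $u$ has small $C^\alpha$ norm, and the two functions have mean zero and lie in opposite halves of the cube. Then $p_s-1=\|\zeta\|^{2(s-1)}(p-1)$, so the loss is proportional to the $L^2$ distance between the functions $u$.

The divergence between the data under $u$ and $u'$ is at most $Cn\|u-u'\|^2$. Fano's method with bumps of width $h\asymp n^{-1/(2\alpha+d)}$ and height $ch^\alpha$ (Tsybakov, 2009, Section 2.6) gives the lower bound $c_sn^{-\alpha/(2\alpha+d)}$. ∎

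### A.6 Proof of Theorem 4

We may assume that $n$ is large. Take a dyadic partition into $k\asymp c_1n/\log n$ cubes, with $c_1$ small. On each cube $V$, define $\tilde\nu=\nu/(k\nu(V))$. Then $M^{-2}\le\tilde\nu\le M^2$, and every cube has $\tilde\nu$-mass $1/k$.

Draw $n'=\lfloor n/(4M)\rfloor$ independent uniform cubes. Assign to each an unused trajectory from the first half of the data that starts in that cube. By Chernoff's inequality, the supply suffices except with probability $2ke^{-cn/k}\le1/n$. Supplying fresh conditional samples in case of failure couples the result with $n'$ independent trajectories started from $\tilde\nu$. We clip the final estimate to $[-\|g\|_\infty,\|g\|_\infty]$, so failure adds $O(1/n)$ to its mean squared error.

Now work in $L^2(\tilde\nu)$, with $E\phi=\int\phi\,\tilde\nu$. Let $\Pi$ project onto piecewise constants. Its orthonormal basis $\{\sqrt k\,\mathbf 1_V\}$ is known.

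Relative to $\tilde\nu$, the kernel of $N$ is $p(x,y)/\tilde\nu(y)-1$. Within a cube, it oscillates by $O(k^{-a})$ in $x$ and by $O(k^{-b})$ in $y$. Thus (3) holds at this resolution. Replace (7) by its numerator. This is computable for the piecewise constant first arguments that we use, since then $\langle\phi,1\rangle_{\tilde\nu}=\int\phi$.

The proofs of Propositions 1 and 2 now apply with $U=1$, for which $A_r=S_r$. Use the same $k$ for every $r\le C\log n$, with $m=\lfloor n'/(5Tr)\rfloor$, and omit larger $r$. For $c_1$ small we have $k\le c_0m$. Summing in (2) estimates $\langle\phi,P^sg\rangle_{\tilde\nu}$ with root mean squared error at most $C\|\phi\|(n^{-1/2}+k^{-\theta/d})$, for any piecewise constant $\phi$.

Finally, let $\hat\nu$ be the empirical initial law in the other half of the data, and take $\phi=k\hat\nu(V)$ on $V$. Then $\mathbb E\|\phi\|^2\le C$, and
$$\langle\phi,P^sg\rangle_{\tilde\nu}=\sum_V\hat\nu(V)\,\mathbb E_\nu[g(X_s)\mid X_0\in V].$$
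This is an average of order $n$ bounded independent variables with mean $\psi_s$. Its standard deviation is $O(n^{-1/2})$. ∎

### A.7 Additional lemmas

**Lemma 1.** Let $\hat A,\hat B$ be independent random bilinear forms with means $A,B$, and let $D$ be a finite-rank orthogonal projection. Then $\hat AD\hat B$ has mean $ADB$, and
$$\operatorname{sd}(\hat AD\hat B)\le\operatorname{sd}(\hat A)\|B\|+\|A\|\operatorname{sd}(\hat B)+\sqrt{\operatorname{rank}D}\,\operatorname{sd}(\hat A)\operatorname{sd}(\hat B).$$

*Proof.* The mean follows from independence. For unit vectors $\phi,\phi'$, put $\hat\phi=\sum_t\hat B(e_t,\phi')e_t$. Then
$$\mathbb E\|\hat\phi\|^2\le\|B\|^2+\operatorname{rank}(D)\operatorname{sd}(\hat B)^2.$$
The centered product equals $(\hat A-A)(\phi,\hat\phi)+(\hat B-B)(DA^*\phi,\phi')$. Bound the first term conditionally on $\hat B$, and apply the triangle inequality. ∎

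The next two lemmas use the notation of A.4.

**Lemma 2.** For every set $F$ of active transitions in a cluster,
$$|\mathcal M_+(F)-\mathcal M_-(F)|\le2h^\theta q^L.$$
The difference is zero if the cluster is not exceptional.

*Proof.* Only transitions of type $T$ involve $\tau$. We may therefore assume that $F$ contains an odd number of them. The difference is then $2\mathcal M_+(F)$.

*Reduction to segments.* In $\prod_{e\in F}w_e$, each observed state carries at most one factor $u_j$, from its incoming transition, and at most one factor $v_j^\top$, from its outgoing transition. At each state carrying both, expand using (10). Call the state *transparent* when $\chi^2R$ is chosen. There are at most $2^{|F|}$ choices in total.

For a fixed choice, join the transitions of $F$ across transparent states to form *segments*. Regard type $0$ as starting at a common *source*, and type $T$ as ending at a common *sink*. No segment joins the source to the sink, since this would need $T+1$ transitions in one trajectory.

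Inside a segment, each factor $R$ cancels a neighboring $R^{-1}$. Up to its factors $\delta_j$ and a scalar of modulus at most one, a segment therefore contributes one of
$$u_{j,0}(y),\qquad v_j(x)^\top R^{-1}u_{j'}(y),\qquad v_{j,L}(x).\tag{14}$$
These correspond to a segment from the source, a segment between two states, and a segment to the sink.

Expand (14) into monomials in the signs. Each segment has at most $CL^3$ monomials. Each of its ends, other than the source or sink, selects a sign $\varepsilon^{i,i'}_{c,\kappa}$ whose bump is nonzero at that state.

- A $u$-end has *index* $i$ and carries the weight $2^{-\beta(i'-i)}$.
- A $v$-end has *index* $i'$ and carries the weight $2^{-\alpha(i'-i)}$.

By the definition of $Y$, two ends at the same state must select distinct signs.

*A path from source to sink.* Consider a monomial of the whole product with nonzero expectation. Every sign occurs in it an even number of times. Form a multigraph whose vertices are the selected signs, the source and the sink, and whose edges are the segments.

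The signs have even degree and the sink has odd degree. Hence there is a simple path from the source to the sink. Let it pass through $t$ signs, of levels $l_1,\dots,l_t$. It has $t+1$ segments, so $t<|F|$. Its existence also shows that $F$ contains every type $0,\dots,T$.

Follow the indices of the ends along this path. By (14), they start at $0$ and finish at $L$. Across an interior segment the index changes by at most one, because $R^{-1}$ is bidiagonal. At the $i$th sign it is unchanged if the two ends are of the same kind, and changes by $\pm l_i$ otherwise. Let $\mathcal I$ be the set of positions of the second kind. Then
$$\sum_{i\in\mathcal I}l_i\ge L-(t-1).\tag{15}$$

*Size of the moment.* Each $i\in\mathcal I$ contributes the weight $2^{-(\alpha+\beta)l_i}=q^{l_i}$. By (15), the monomial has coefficient at most $q^{L-|F|}\prod_{e\in F}\delta_{\operatorname{type}(e)}$ in modulus. Summing over all monomials, and using that every type occurs, gives
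$$|\mathcal M_+(F)|\le(2CL^3)^{|F|}\,q^{L-|F|}\,(\eta L^{-3})^{|F|}\,h^\theta\le h^\theta q^L$$
for small $\eta$.

*Vanishing.* Suppose that the cluster is a tree. The two path ends selecting the $i$th sign lie at distinct observed states of one cell $c_i$. They share a bump of level $l_i$, so $l_i\le\ell_{c_i}$.

The two ends of an interior segment are also distinct states. The path therefore induces a non-backtracking walk in the bipartite graph of the cluster. In a tree, such a walk does not repeat vertices, so $c_1,\dots,c_t$ are distinct. By (15),
$$\sum_{i=1}^t(\ell_{c_i}+1)\ge L+1,$$
and the cluster is exceptional. Thus every monomial has expectation zero in a cluster that is not exceptional. ∎

**Lemma 3.** The expected number of clusters of size $r$ is at most $Cn(Cnh^d)^{r-1}$. The expected number of those that are not trees is at most $(Cnh^d)^r$.

*Proof.* The cell memberships of the observed states are independent, and each cell has probability at most $2Mh^d$. Consider $t$ pairs of states that form a forest on the states. By removing leaves one at a time, the probability that every pair shares a cell is at most $(2Mh^d)^t$.

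A cluster of size $r$ contains $r-1$ such pairs forming a spanning tree on its trajectories. These pairs also form a forest on the states. By Cayley's formula, the number of choices is at most
$$\binom nr r^{r-2}(T+1)^{2(r-1)}.$$
This proves the first bound.

If the cluster is not a tree, then $\sum_c(n_c-1)\ge r$, where the sum is over its cells. The forest can therefore be extended by one more pair of states sharing a cell. There are at most $(T+1)^2r^2$ choices for that pair, and the probability bound gains another factor $2Mh^d$. This proves the second bound. ∎
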